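# On the Limits of Changing the Topology in the Huber-Strassen Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Buja showed that a 2-alternating upper probability on a Polish space becomes a Choquet capacity after a change of topology if it is continuous along all decreasing sequences of sets with non-empty limit. We require this continuity only when the limit contains a prescribed non-empty finite set $E$. His conclusion survives if the space is finite, or if it is countable and $E$ is a single point. In all other cases it fails, and deciding whether a suitable topology exists is $\mathbf{\Sigma}^1_2$-hard, even for models arbitrarily close to ordinary contamination. On countably infinite spaces the problem is $\mathbf{\Sigma}^1_2$-complete, whereas the infimum of the enlargements that permit a change of topology is given by an explicit Borel formula.

## 1. Introduction

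A robust test should keep its level and power when an ideal distribution $P$ on a Polish space $Y$ is replaced by any member of a neighborhood $\mathbf Q$. In Huber's model [5], a fraction $\varepsilon\in(0,1]$ of the data is arbitrary. Suppose, more generally, that the $k$-th source of error accounts for a share $c_k>0$ of this fraction, where $\sum_{k\ge1}c_k=1$, and produces only values in a non-empty Borel set $B_k$. We then obtain the "restricted contamination neighborhood"

$$\mathbf Q=\Big\{(1-\varepsilon)P+\varepsilon\sum_k c_kH_k \;\Big|\; H_k \text{ a probability measure},\ H_k(B_k)=1\Big\},$$

with upper probability

$$w(A)=(1-\varepsilon)P(A)+\varepsilon\sum_k c_k\,1[A\cap B_k\ne\emptyset].\tag{1}$$

We call the $B_k$ its *regions*. If $B_1=Y$, then $w$ is uniformly within $\varepsilon(1-c_1)$ of the upper probability for ordinary contamination.

The theory of Huber and Strassen [6] concerns 2-alternating *capacities*, that is, functions of Borel sets with

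(a) $w(\emptyset)=0$, $w(Y)=1$,

(b) $w(A)\le w(B)$ if $A\subset B$,

(c) $w(A_n)\uparrow w(A)$ if $A_n\uparrow A$,

(d) $w(F_n)\downarrow w(F)$ if $F_n\downarrow F$ and the $F_n$ are closed,

(e) $w(A\cap B)+w(A\cup B)\le w(A)+w(B)$.

Put $\beta_t(w_0,w_1)=\inf_A\,[t\,w_0(A)+w_1(A^c)]$. By [6, Theorem 4.1], two capacities on the same Polish space have a *least favorable pair*: probability measures $Q_i\le w_i$ with $\beta_t(Q_0,Q_1)=\beta_t(w_0,w_1)$ for all $t>0$.

Let $\mathbf W$ be the class of set functions satisfying (a), (b), (c) and (e). It contains every function (1). We call a topology on $Y$ *admissible* for $w\in\mathbf W$ if it is Polish, has the given Borel sets, and makes (d) true. Buja [4] observed that an admissible topology exists whenever

(d′) $w(A_n)\downarrow w(A)$ for all Borel sets $A_n\downarrow A\ne\emptyset$.

This removed the compactness assumptions for contamination, total variation, and the special capacities of Bednarski [3]. Augustin [2] surveys the resulting theory. Wiesel [12] points out that refining the topology can destroy (d), and Larsson, Ruf and Ramdas [9] treat testability without compactness by passing to finitely additive measures. We know of no published answer to the general question raised by Buja's method: which set functions have an admissible topology?

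We show that the answer has the greatest possible complexity on a countably infinite space, and that hardness appears as soon as (d′) is slightly weakened. Recall that a subset of a Polish space is $\mathbf{\Sigma}^1_2$ if it is a projection of a coanalytic set. A set is $\mathbf{\Sigma}^1_2$-*hard* if every $\mathbf{\Sigma}^1_2$ subset of $2^{\mathbb N}$ is a continuous preimage of it, and *complete* if it is also $\mathbf{\Sigma}^1_2$. The complement of a complete set is not $\mathbf{\Sigma}^1_2$ [7, Sect. 37]. Hence, already for $Y=\mathbb N$, the scope of Buja's method cannot be described by any condition

$$\text{“for every }\xi\text{ there is an }\eta\text{ such that }R(w,\xi,\eta)\text{”}$$

in which $R$ is Borel and $\xi,\eta$ range over Polish spaces, such as spaces of sequences of sets, functions or measures. Continuity conditions like (d′) and sequential compactness conditions have this form.

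Ruling out a characterization by a completeness theorem is an established technique; see Adams and Kechris [1], and Todorčević and Vidnyánszky [11]. Their results concern Borel selections on uncountable spaces. Ours rests instead on systems of inequalities between ordinals, whose finite versions are the AND/OR precedence constraints of scheduling theory [10]. The closest topological work we know is that of Künzi and van der Zypen [8]. They close by noting that no characterization is known of the topologies that have a finer compact Hausdorff topology. We obtain a lower bound for that problem too.

## 2. The Main Construction

For a non-empty finite set $E\subset Y$, consider the condition

(d$_E$) $w(A_n)\downarrow w(A)$ for all Borel sets $A_n\downarrow A\supset E$.

Condition (d′) says that this holds for every singleton $E$. A model (1) satisfies (d$_E$) if all its regions meet $E$, since then $w(A)=(1-\varepsilon)P(A)+\varepsilon$ for $A\supset E$.

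**Proposition 1.** *Let $Y$ be Polish, and let $E\subset Y$ be finite and non-empty.*

(i) *If $Y$ is finite, or if $Y$ is countable and $E$ is a singleton, one compact topology is admissible for all $w\in\mathbf W$ that satisfy* (d$_E$).

(ii) *In every other case, fix $P$, $\varepsilon$, the weights $c_k$, and a $\mathbf{\Sigma}^1_2$ set $S\subset 2^{\mathbb N}$. There are regions $B_1=Y,B_2(x),B_3(x),\dots$, each meeting $E$ and each depending on only finitely many digits of $x\in2^{\mathbb N}$, such that the function $w^x$ given by* (1) *has an admissible topology if and only if $x\in S$.*

In (ii), the map $x\mapsto w^x$ is continuous for the uniform distance. Part (i) is Buja's argument with a particular choice of limit point. For (ii) we use the following lemma, whose proof we postpone.

**Lemma.** *For every $\mathbf{\Sigma}^1_2$ set $S\subset2^{\mathbb N}$ there are a countably infinite set $Z$ and subsets $C_1(x),C_2(x),\dots$ of $Z$, each depending on only finitely many digits of $x$, such that*

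- *if $x\in S$, some compact metrizable topology on $Z$ makes all $C_k(x)$ compact;*
- *if $x\notin S$, no Polish topology on $Z$ makes all $C_k(x)$ compact.*

*Proof of Proposition 1.* (i) The finite case is trivial. If $Y$ is countable and $E=\{a\}$, let the points other than $a$ be isolated and form a sequence converging to $a$. Let $F_n\downarrow F$ be closed. If $a\in F$, then (d$_E$) applies. Otherwise some $F_n$ is finite, and the sequence is eventually constant.

(ii) We first note that, for a Polish topology with the given Borel sets,

$$\text{the topology is admissible for (1)}\iff\text{every }B_k\text{ is compact}.\tag{2}$$

Indeed, for closed $F_n\downarrow F$, the difference $\lim w(F_n)-w(F)$ is the sum of $\varepsilon c_k$ over those $k$ for which $B_k$ meets every $F_n$ but misses $F$. So (d) says that each $B_k$ is countably compact, which in a metrizable space means compact.

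*Case 1: $Y$ is countably infinite and $E$ contains two points $a_0\ne a_1$.* Identify $Y\setminus\{a_0,a_1\}$ with $Z$. As regions take $Y$ and all sets

$$\{a_i\}\cup C_k(x),\qquad i=0,1,\quad k\ge1.$$

If $x\in S$, give $Z$ the topology of the Lemma and let $a_0,a_1$ be isolated. All regions are then compact. Conversely, in an admissible topology each $C_k(x)$ is compact, being the intersection of two regions. The set $Z$ is open, hence Polish, so $x\in S$.

*Case 2: $Y$ is uncountable.* Pick $a\in E$. Since all uncountable Polish spaces are Borel isomorphic [7, Theorem 15.6], we may assume $Y=Z^{\mathbb N}\cup\{a\}$, with the product σ-algebra on $Z^{\mathbb N}$. As regions take $Y$ and all sets

$$\{a\}\cup\{y\mid y_j=z\},\qquad \{a\}\cup\{y\mid y_j\in C_k(x)\}\qquad(j\in\mathbb N,\ z\in Z,\ k\ge1).$$

If $x\in S$, take the countable power of the topology of the Lemma and let $a$ be isolated. This topology has the given Borel sets and makes all regions compact.

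Conversely, let $d$ be a metric for an admissible topology $\tau$. The $\tau$-closed sets $\{y\mid d(y,a)\ge1/n\}$ are Borel, and their union is $Z^{\mathbb N}$. We use Baire category in the product of the *discrete* topologies on $Z$. One of these sets, say $F$, is not meager. Having the Baire property, it is comeager in the set of extensions of some finite word $s$. Thus for each $z\in Z$, the concatenation $szu$ lies in $F$ for a comeager set of $u\in Z^{\mathbb N}$. As $Z$ is countable, some $u$ satisfies

$$L=\{szu\mid z\in Z\}\subset F.$$

The set $L$ is the intersection of $F$ with the regions that fix the coordinates occupied by $s$ and $u$. It is therefore a $\tau$-compact copy of $Z$. The copy of $C_k(x)$ in $L$ is the intersection of $L$ with a further region, so it is $\tau$-compact too. The Lemma gives $x\in S$. □

*Proof of the Lemma.* Let $V$ be a countably infinite set of unknowns. A *system* is a set $\mathcal I$ of pairs $(v,H)$, where $v\in V$ and $H\subset V$ is finite and non-empty. A *solution* is a map $\rho$ from $V$ to the countable ordinals such that

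$$\rho(v)<\max_{u\in H}\rho(u)\qquad\text{for all }(v,H)\in\mathcal I.$$

We first express membership in $S$ as solvability, and then express solvability by compactness.

*Step 1: from $S$ to a system.* We use the tree normal form of $\mathbf{\Sigma}^1_2$ sets [7, Sects. 25, 37]. There is a tree $T$ on $2\times2\times\mathbb N$ such that $x\in S$ if and only if, for some $b\in2^{\mathbb N}$, the tree

$$T(x,b)=\{t\mid (x|n,\,b|n,\,t)\in T,\ n=\text{length of }t\}$$

has no infinite branch. The witness $b$ may be taken binary because $\mathbb N^{\mathbb N}$ is homeomorphic to a $G_\delta$ subset of $2^{\mathbb N}$.

Let $V$ consist of a symbol $o$, all finite binary words $s$, and all pairs $(s,t)$ in which $t$ is a word over $\mathbb N$ of the same length as $s$. Write $\Lambda$ for the empty word. The system $\mathcal I_x$ consists of the inequalities

$$\rho(o)<\rho(\Lambda),\tag{3}$$

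$$\rho(s)<\max\{\rho(s0),\rho(s1),\rho(o)\}\quad\text{for all }s,\tag{4}$$

$$\rho(s)<\rho(s,t)\quad\text{for all }(s,t),\tag{5}$$

$$\rho(si,tm)<\max\{\rho(s,t),\rho(o)\}\quad\text{whenever }(x|(n+1),si,tm)\in T,\tag{6}$$

where $n$ is the length of $s$, $i\in\{0,1\}$ and $m\in\mathbb N$. Whether a given pair $(v,H)$ belongs to $\mathcal I_x$ depends on finitely many digits of $x$. We claim that $\mathcal I_x$ is solvable if and only if $x\in S$.

Let $\rho$ be a solution. If $\rho(s)>\rho(o)$, then (4) gives an $i$ with $\rho(si)>\rho(s)$. Starting from (3), we obtain $b\in2^{\mathbb N}$ with $\rho(b|n)>\rho(o)$ for all $n$. By (5), also $\rho(b|n,t)>\rho(o)$ for all $t$ of length $n$. Hence (6) yields

$$\rho(b|(n+1),tm)<\rho(b|n,t)\qquad\text{whenever }tm\in T(x,b).$$

So $T(x,b)$ has no infinite branch, and $x\in S$.

Conversely, suppose $T(x,b)$ has no infinite branch. It then carries a function $h$ into the countable ordinals that decreases strictly under extension of words. Put $h=0$ outside the tree. Set $\rho(o)=2$ and

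$$\rho(s)=3+n,\quad \rho(s,t)=\omega+h(t)\qquad\text{if }s=b|n,$$

$$\rho(s)=0,\quad\rho(s,t)=1\qquad\text{if }s\text{ is not an initial segment of }b.$$

Inequalities (3) and (5) are immediate. In (4), use $b|(n+1)$ if $s=b|n$, and use $o$ otherwise. In (6), use $h(tm)<h(t)$ if $si=b|(n+1)$, and use $o$ otherwise. This proves the claim.

*Step 2: from a system to a family of sets.* Put $Z_0=\emptyset$,

$$Z_{j+1}=\{(v,G,n)\mid v\in V,\ G\subset Z_j\text{ finite (possibly empty)},\ n\in\mathbb N\},$$

and $Z=\bigcup_jZ_j$. The $Z_j$ increase, and $Z$ is countably infinite. We call $v$ the *type* of the point $(v,G,n)$. Every type occurs, and the elements of $G$ appear at an earlier stage than $(v,G,n)$.

Let $\mathcal I$ be any system. Call $(v,G)$ *active* if $(v,H)\in\mathcal I$, where $H$ is the set of types of the elements of $G$. For $m\in\mathbb N$ put

$$C(v,G,m)=G\cup\{(v,G,n)\mid n\ge m\}$$

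if $(v,G)$ is active, and $C(v,G,m)=\emptyset$ otherwise.

*If a Polish topology on $Z$ makes all these sets compact, then $\mathcal I$ is solvable.* A countable Polish space has no non-empty perfect subset. So each $z\in Z$ has a countable Cantor-Bendixson rank $\operatorname{rk}(z)$, and a neighborhood in which all other points have smaller rank [7, Sect. 6]. Define

$$\rho(v)=\min\{\operatorname{rk}(z)\mid z\text{ has type }v\}.\tag{7}$$

Given $(v,H)\in\mathcal I$, form $G$ by choosing, for each $u\in H$, a point of type $u$ and rank $\rho(u)$. Then $(v,G)$ is active. The distinct points $(v,G,n)$, $n\in\mathbb N$, lie in a compact set and so have a cluster point $z$. This point belongs to $\bigcap_mC(v,G,m)=G$. Hence, for some $n$,

$$\rho(v)\le\operatorname{rk}(v,G,n)<\operatorname{rk}(z)\le\max_{u\in H}\rho(u).$$

*If $\mathcal I$ has a solution $\rho$, then a compact metrizable topology makes all these sets compact.* We arrange $Z$ as a tree. Fix a root $z_0$ of the form $(v,\emptyset,0)$. For each active $(v,G)$, choose $g\in G$ whose type has the largest value of $\rho$, and make $g$ the parent of all points $(v,G,n)$. Every remaining point other than $z_0$ gets the parent $z_0$.

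A parent is either the root or a point of an earlier stage, so every point reaches the root in finitely many steps. If a parent is not the root, its type has a strictly larger value of $\rho$ than the type of its child. Thus the tree has no infinite branch.

We give this tree its usual compact topology. Let $\alpha(z)$ be the finite set consisting of $z$ and its ancestors. Then $\alpha$ is an injection of $Z$ into the compact metrizable space $\{0,1\}^Z$. Any set in the closure of $\alpha(Z)$ contains the root, is closed under taking parents, and is linearly ordered by ancestry, because these are closed conditions. As there is no infinite branch, such a set is finite and equals $\alpha(z)$ for its last element $z$. Hence $\alpha(Z)$ is compact, and we transfer its topology to $Z$.

For an active $(v,G)$ with chosen parent $g$, we have

$$\alpha(v,G,n)=\alpha(g)\cup\{(v,G,n)\}\longrightarrow\alpha(g)\qquad(n\to\infty).$$

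So $C(v,G,m)$ consists of a finite set and a sequence converging to a point of that set. It is therefore compact.

Finally, enumerate the triples $(v,G,m)$ independently of $x$, and let $C_k(x)$ be the corresponding sets for $\mathcal I=\mathcal I_x$. By Step 1, they have the stated properties. □

## 3. The Application to Testing on Countable Spaces

From now on $Y$ is countably infinite. By (c), each $w\in\mathbf W$ is determined by its values on finite sets. The possible restrictions to finite sets are exactly those that vanish at $\emptyset$, satisfy (b) and (e), and have supremum 1. They form a $G_\delta$ set in a countable power of $[0,1]$, which makes $\mathbf W$ a Polish space.

A testing problem involves two set functions, and the Huber-Strassen theorem needs a topology that is admissible for both.

**Proposition 2.** *Let $Y$ be countably infinite.*

(i) *The $w\in\mathbf W$ that have an admissible topology form a $\mathbf{\Sigma}^1_2$-complete set.*

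(ii) *So do the pairs in $\mathbf W^2$ that have a common admissible topology. Hardness holds already for pairs of models* (1)*, each of which has an admissible topology homeomorphic to $\{0,1,1/2,1/3,\dots\}$.*

(iii) *For every countable ordinal $\gamma$, some pair of this special kind has common admissible topologies, and each of them has a point of Cantor-Bendixson rank at least $\gamma$.*

*Proof.* Consider the statement that $d\in[0,\infty)^{Y\times Y}$ is a complete metric for which $w$ satisfies (d). Being a metric is a Borel condition. Completeness quantifies universally over sequences of points, and (d) over sequences of sets. The conditions following these quantifiers are Borel, since $Y$ is countable. The statement is thus coanalytic in $(w,d)$, and its projection is $\mathbf{\Sigma}^1_2$. The same argument applies to pairs. Hardness in (i) follows from Proposition 1.

For (ii), write $Y=Z\cup\{a_0,a_1\}$, and let $w_i^x$ have the regions $Y$ and $\{a_i\}\cup C_k(x)$, $k\ge1$. It satisfies (d$_E$) for $E=\{a_i\}$, so the topology in the proof of Proposition 1(i) is admissible for it. By (2) and Case 1 above, a common admissible topology exists if and only if $x\in S$.

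For (iii), make the same construction from the solvable system $\rho(v_\xi)<\rho(v_\eta)$, $\xi<\eta\le\gamma$. Every solution, and in particular (7), has $\rho(v_\gamma)\ge\gamma$. Ranks in the open set $Z$ agree with ranks in $Y$. □

The situation changes if we may enlarge the neighborhoods. A *rounding* is a map $r:Y\to Y$ with finite range that fixes each point of its range. Put

$$\kappa(w_0,w_1)=\inf_{r}\ \max_{i=0,1}\ \max_{D\subset r(Y)}\big[w_i(r^{-1}D)-w_i(D)\big],\tag{8}$$

where $r$ runs over all roundings.

**Proposition 3.** *Let $Y$ be countably infinite and $w_0,w_1\in\mathbf W$. Then $\kappa(w_0,w_1)$ is the infimum of those $\delta\ge0$ for which some $v_0,v_1\in\mathbf W$ with $w_i\le v_i\le w_i+\delta$ have a common admissible topology. The function $\kappa$ is Borel.*

*Proof.* Let $r$ be a rounding for which the maximum in (8) equals $\delta$. Put $\hat A=A\cup r^{-1}A$ and $v_i(A)=w_i(\hat A)$. The map $A\mapsto\hat A$ preserves arbitrary unions, and $\widehat{A\cap B}\subset\hat A\cap\hat B$. Hence $v_i\in\mathbf W$. With $D=A\cap r(Y)$, conditions (b) and (e) give

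$$0\le v_i(A)-w_i(A)\le w_i(r^{-1}D)-w_i(D)\le\delta.$$

Make each of the finitely many fibres $r^{-1}\{e\}$, $e\in r(Y)$, open. Let it be discrete if it is finite, and a sequence with limit $e$ otherwise. Let $F_n\downarrow F$ be closed. If $e\in F$, the fibre of $e$ lies in $\hat F$. If $e\notin F$, then eventually $F_n$ omits $e$ and meets the fibre in a finite set, so it eventually agrees with $F$ there. Thus $\hat F_n=\hat F$ for large $n$, and both $v_i$ satisfy (d).

Conversely, let $w_i\le v_i\le w_i+\delta$, and fix a common admissible topology for $v_0,v_1$. Enumerate $Y=\{y_1,y_2,\dots\}$ and let $\eta>0$. Applying (d) to shrinking closed balls, choose open sets $U_j\ni y_j$ with

$$v_i(U_j)\le v_i(\{y_j\})+\eta2^{-j},\qquad i=0,1.$$

The closed sets $F_n=Y\setminus(U_1\cup\dots\cup U_n)$ decrease to $\emptyset$, so we can fix $n$ with $v_i(F_n)\le\eta$ for both $i$. Let $r$ fix $y_1,\dots,y_n$, send $F_n$ to $y_1$, and send every other point $y$ to some $y_j$ with $j\le n$ and $y\in U_j$. For $D\subset r(Y)$ we have

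$$r^{-1}D\subset F_n\cup\bigcup_{y_j\in D}U_j.$$

By (b) and (e), adjoining $U_j$ to a set that contains $y_j$ raises $v_i$ by at most $\eta2^{-j}$. Therefore

$$w_i(r^{-1}D)\le v_i(r^{-1}D)\le v_i(D)+2\eta\le w_i(D)+\delta+2\eta,$$

and $\kappa\le\delta$ follows.

The roundings with a given range form a compact set under pointwise convergence. On this set the maximum in (8) is lower semicontinuous in $(w_0,w_1,r)$, because $w_i(r^{-1}D)$ is the supremum of $w_i(K\cap r^{-1}D)$ over finite $K$. Its minimum over these roundings is then lower semicontinuous in $(w_0,w_1)$. There are countably many possible ranges, so $\kappa$ is Borel. □

Every pair of models (1) has $\kappa=0$. To see this, replace all but finitely many regions by $Y$, and compactify separately each atom of the finite algebra generated by the rest. The difficulty in Proposition 2 thus lies in deciding whether the infimal enlargement 0 is attained.

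We next compare the method with the conclusion it is meant to deliver.

**Proposition 4.** *Let $Y$ be countably infinite.*

(i) *Any two models* (1) *have a least favorable pair, whether or not they have a common admissible topology.*

(ii) *There are $w_0,w_1\in\mathbf W$, each satisfying* (d$_E$) *for a singleton of its own, that have no least favorable pair.*

*Proof.* (i) Treating the atoms of the centers as one-point regions, write

$$w_i(A)=\sum_{k\in\mathbb N} c_{ik}\,1[A\cap B_{ik}\ne\emptyset].$$

Put $B_{i\infty}=Y$ and

$$M=\{(k,l)\in(\mathbb N\cup\{\infty\})^2\mid B_{0k}\cap B_{1l}\ne\emptyset\}.$$

This set is compact, since it omits only isolated points of the square of the one-point compactification. Define $v_0$ on $M$ with the rows $k\in\mathbb N$ as regions and weights $c_{0k}$. Define $v_1$ with the columns $l\in\mathbb N$ as regions and weights $c_{1l}$. Rows and columns are non-empty and compact, so $v_0,v_1$ are capacities and have a least favorable pair $(R_0,R_1)$.

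Choose $\psi(k,l)\in B_{0k}\cap B_{1l}$, and let $Q_i$ be the image of $R_i$ under $\psi$. Then $Q_i(A)\le v_i(\psi^{-1}A)\le w_i(A)$, and

$$\beta_t(w_0,w_1)\ge\beta_t(Q_0,Q_1)\ge\beta_t(R_0,R_1)=\beta_t(v_0,v_1).$$

Given $D\subset M$, let $A$ be the union of those $B_{1l}$, $l\in\mathbb N$, whose column lies in $D$. If $A$ meets $B_{0k}$, then $D$ meets row $k$. If $A^c$ meets $B_{1l}$, then $D^c$ meets column $l$. So $w_0(A)\le v_0(D)$ and $w_1(A^c)\le v_1(D^c)$. This gives $\beta_t(v_0,v_1)\ge\beta_t(w_0,w_1)$, and equality holds throughout.

(ii) Let $Y$ be the rationals in $[0,1]$. Put $w_0(A)=\sup A$ and $w_1(A)=1-\inf A$ for $A\ne\emptyset$, and $w_i(\emptyset)=0$. Both lie in $\mathbf W$, and they satisfy (d$_E$) for $E=\{1\}$ and $E=\{0\}$, respectively. By density of the rationals, $w_0(A)+w_1(A^c)\ge1$ for all $A$.

A least favorable pair would therefore satisfy $Q_0(A)+Q_1(A^c)\ge1$ for all $A$, so that $Q_0=Q_1$. This common measure gives mass at most $s$ to $Y\cap[0,s]$ and at most $1-s$ to $Y\cap(s,1]$, for every real $s\in[0,1]$. It is thus uniform, which is impossible on a countable set. □

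So separate admissible topologies do not suffice for the Huber-Strassen theorem. On the other hand, all the hard pairs of Proposition 2 do have least favorable pairs. The proof of (i) reaches them by changing the sample space through a map that need not be a bijection.

We end with the problem of Künzi and van der Zypen. Give $Z$ the coarsest topology $\sigma_x$ in which the points and the sets $C_k(x)$ are closed. (Tails of sequences with a single limit point serve a similar purpose in [8, Proposition 3].) This topology is $T_1$ and second countable.

It is also compact, by Alexander's subbase theorem. Indeed, take a family of the defining closed sets with the finite intersection property. If some finite subfamily has finite intersection, the whole family has a common point. Otherwise all its members come from a single active pair $(v,G)$, since sets from different pairs have finite intersection, and then they all contain $G$.

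Countable compact Hausdorff spaces are metrizable. By the Lemma, $\sigma_x$ therefore has a finer compact Hausdorff topology exactly when $x\in S$. That property is thus $\mathbf{\Sigma}^1_2$-hard even among countable, second countable, compact $T_1$ spaces.
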